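# A short proof of finite-step sparse identification for stochastic systems with collinearity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guo, Wang, Zhao and Zhang showed that a two-stage estimator with weighted $L_1$ and quadratic penalties is strongly consistent and finds the zero coefficients of a stochastic system in finite time, even for dependent and increasingly collinear regressors. This paper gives a short proof of that result. Squaring the optimality condition in the norm of the inverse regularized information matrix gives one inequality, which controls both the estimation error and the subgradient of the penalty. The first-stage rate, parameter convergence and set convergence all follow from it, without a block decomposition, a restricted estimator or a comparison of objective values. The proof also replaces the condition number by its square root in the hypotheses. Asymptotic normality carries over to the weaker hypotheses, and the same inequality yields the convergence theorem for exactly collinear regressors.**

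***Index Terms*— Stochastic system, sparse identification, set convergence, firm nonexpansiveness, collinearity.**

## I. Introduction

A sparse identification method has to estimate a parameter vector and decide which of its entries vanish. The adaptive LASSO [2] and the adaptive elastic net [3] do both by penalizing each coefficient more heavily when its preliminary estimate is small. For systems under feedback the analysis is harder, because the regressors depend on past noise and the eigenvalues of the information matrix may grow at different rates.

Zhao, Yin and Bai [4] proved almost sure recovery of the zero set for a weighted $L_1$ estimator in this setting. Guo, Wang, Zhao and Zhang [1] added a quadratic penalty and a regularized first stage to cope with collinearity. Their main result [1, Theorems 1 and 2] is that the estimate converges almost surely and eventually has the correct zero set. Both papers first derive an error bound by comparing objective values. They then make a second, blockwise comparison between the estimate and its truncation to the true support.

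The statistical literature usually argues through optimality conditions. Zou [2] first obtains the limiting behavior of the estimate, and then shows that the inactive scores are too small to reach their penalty weights. The witness method [3], [5], [6] solves the problem restricted to the true support, controls that solution, and checks the remaining optimality conditions. Here too, estimation and selection need separate arguments. Wang and Zhu [7] obtain set convergence under weaker excitation by thresholding least squares, which is a different estimator.

This paper treats estimation and selection together. The tool is classical: it is the firm nonexpansiveness of proximal maps, due to Moreau [8]. Comparison with a reference subgradient is a standard source of error bounds in inverse problems [9], [10], and nonexpansiveness is used to certify zero coefficients in LASSO screening [11]. We apply these ideas at the true parameter, in the metric in which the noise is self-normalized. The contributions are as follows.

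- Theorems 1 and 2 of [1] are derived in full from one elementary inequality. The only other ingredient is the martingale bound of Lai and Wei [12]. That bound is quoted without proof in [1] and [4], and its proof is included here.
- Set convergence and asymptotic normality are shown to hold with the condition number replaced by its square root.
- The exact-collinearity result [1, Theorem 5] is derived from the same inequality, with one argument for both stages.

Section II describes the model and the algorithm. Section III contains the main proof, followed by asymptotic normality. Section IV, which the main proof does not use, treats exact collinearity. Section V concludes. The group-effect bound of [1] is a separate finite-sample statement and is not considered.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2=x^\top Hx$ for $H\succ0$. The $j$th entry of $x$ is $x(j)$. For an index set $J$, $x_J$ and $H_{JJ}$ are the corresponding subvector and submatrix, and $\mathbb R^J$ is the space of vectors in $\mathbb R^p$ that vanish outside $J$. The symbols $O$ and $o$ refer to $n\to\infty$ along a sample path, with constants that may depend on the path. "Eventually" means for all sufficiently large $n$. The index $n$ is often omitted.

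## II. Problem Formulation and Algorithm

### A. Problem formulation

The system is

$$y_{k+1}=\theta^\top\varphi_k+w_{k+1},\qquad \theta,\varphi_k\in\mathbb R^p. \tag{1}$$

Let $A^*=\{j:\theta(j)=0\}$, let $T$ be its complement, and put

$$G_n=\sum_{k=1}^n\varphi_k\varphi_k^\top,\qquad M_n=\sum_{k=1}^n\varphi_kw_{k+1},$$

$$m=\lambda_{\min}(G_n),\quad \Lambda=\lambda_{\max}(G_n),\quad \kappa=\Lambda/m,\quad \ell=\log\Lambda .$$

For a filtration $\{\mathcal F_k\}$, the assumptions of [1] are the following.

**(A1)** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_kE[|w_{k+1}|^{2+\delta}\mid\mathcal F_k]<\infty$ a.s. for some $\delta>0$.

**(A2)** Each $\varphi_k$ is $\mathcal F_k$-measurable.

**(A3)** Almost surely, (a) $\ell/m\to0$; (b) $\kappa\sqrt{\ell/m}\to0$.

As is implicit in [1], where $\sqrt\ell$ serves as a rate, we take $\Lambda>1$ eventually. Since $\ell$ is nondecreasing, (A3)(a) then forces $m\to\infty$.

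### B. Regularized sparse identification algorithm

The design parameters are $\lambda_{1n}^{(1)},\lambda_{1n}^{(2)},\lambda_{2n}>0$ and $P_n\succ0$. Write

$$Q=\lambda_{2n}P_n,\quad H=G+Q,\quad \mu=m+\lambda_{\min}(Q),\quad \rho=\lambda_{1n}^{(1)}+\|Q\|,\quad \lambda=\lambda_{1n}^{(2)}.$$

For weights $\tau\in[0,\infty)^p$, let $\beta^\tau$ be the unique minimizer of

$$\sum_{k=1}^n(y_{k+1}-\beta^\top\varphi_k)^2+\beta^\top Q\beta+2\sum_{j=1}^p\tau(j)|\beta(j)|. \tag{2}$$

**Algorithm 1** ([1]).

*Step 1.* Compute $\beta_n^{(0)}=\beta^\tau$ with $\tau(j)=\lambda_{1n}^{(1)}/2$.

*Step 2.* Compute $\hat\beta_n=\beta^\tau$ with

$$\tau(j)=\frac{\lambda}{2\big(|\beta_n^{(0)}(j)|+\gamma\big)},\qquad \gamma=\sqrt{\frac\ell\mu}+\frac\rho\mu, \tag{3}$$

and set $\hat A_n^*=\{j:\hat\beta_n(j)=0\}$.

In this notation the tuning conditions of [1] read as follows.

**(A4)** Almost surely,

$$\text{(a) }\frac{\rho+\lambda}{\mu}\to0,\quad \text{(b) }\|Q\|=O(\lambda),\quad \text{(c) }\kappa\frac{\ell}{\lambda}\to0,\quad \text{(d) }\kappa\frac\rho\lambda\sqrt{\frac\ell m}\to0,\quad \text{(e) }\kappa\frac\rho m\to0 .$$

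*Remark 1:* Define

$$\varepsilon=\Big(\sqrt{\frac\ell m}+\frac\rho m\Big)\Big(1+\frac{\sqrt{m\ell}}{\lambda}\Big)=\sqrt{\frac\ell m}+\frac\ell\lambda+\frac\rho\lambda\sqrt{\frac\ell m}+\frac\rho m. \tag{4}$$

Together, (A3)(b) and (A4)(c)–(e) say exactly that $\kappa\varepsilon\to0$.

## III. Sparse Identification under Non-Exact Collinearity

### A. Asymptotic convergence

**Theorem 1 (Parameter convergence):** Under (A1), (A2), (A3)(a) and (A4)(a),

$$\|\hat\beta_n-\theta\|=O\Big(\sqrt{\frac\ell\mu}+\frac{\|Q\|+\lambda}{\mu}\Big)\to0\quad\text{a.s.}$$

**Theorem 2 (Set convergence):** Under (A1), (A2), (A3)(b) and (A4), almost surely $\hat A_n^*=A^*$ for all sufficiently large $n$. This remains true when (A3)(b) and (A4)(c)–(e) are replaced by the weaker condition $\sqrt\kappa\,\varepsilon\to0$ a.s.

The proofs use two lemmas. The first is the classical noise bound, and it does not involve the estimator.

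**Lemma 1 (Lai and Wei [12]):** Under (A1) and (A2), $M^\top(I_p+G)^{-1}M=O(\log(2+\Lambda))$ a.s.

*Proof:* See the Appendix. ∎

The second lemma is deterministic. The subdifferential of $\sum_j\tau(j)|\beta(j)|$ at a point $b$ is

$$D(b)=\{v:\ |v(j)|\le\tau(j)\ \text{ and }\ v(j)b(j)=\tau(j)|b(j)|\ \text{ for all }j\}.$$

By (1), the smooth part of (2) has gradient $-2g$ at $\beta^\tau$, where

$$g=M-G(\beta^\tau-\theta)-Q\beta^\tau. \tag{5}$$

Optimality therefore means $g\in D(\beta^\tau)$. In particular,

$$|g(j)|<\tau(j)\quad\Longrightarrow\quad\beta^\tau(j)=0. \tag{6}$$

**Lemma 2:** If $Gb=G\theta$ and $v\in D(b)$, then

$$\|\beta^\tau-b\|_H^2+\|g-v\|_{H^{-1}}^2\le\|M-Qb-v\|_{H^{-1}}^2. \tag{7}$$

*Proof:* By (5),

$$H(\beta^\tau-b)+(g-v)=M-Qb-v.$$

Take the squared $H^{-1}$-norm of both sides. The cross term is $2(\beta^\tau-b)^\top(g-v)$. It is nonnegative, because the definition of $D$ gives $g^\top\beta^\tau\ge v^\top\beta^\tau$ and $v^\top b\ge g^\top b$. ∎

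**Proof of Theorem 1.** Fix a sample path on which the assumptions and Lemma 1 hold. Eventually $m\ge1$, and (A4)(a) gives $2\|Q\|\le\mu\le m+\|Q\|$, so $\|Q\|\le m$. Hence

$$\mu I_p\preceq H\preceq2\Lambda I_p,\qquad I_p+G\preceq 2H.$$

By Lemma 1, $\|M\|_{H^{-1}}=O(\sqrt\ell)$.

Apply Lemma 2 with $b=\theta$, taking $v(j)=\tau(j)\operatorname{sign}\theta(j)$ on $T$ and $v(j)=0$ on $A^*$. This gives, uniformly in $\tau$,

$$\sqrt\mu\,\|\beta^\tau-\theta\|+\frac{\|g_{A^*}\|}{\sqrt\Lambda}=O\Big(\sqrt\ell+\frac{\|Q\|+\|\tau_T\|}{\sqrt\mu}\Big). \tag{8}$$

For the weights of Step 1, (8) gives $\|\beta_n^{(0)}-\theta\|=O(\gamma)$, and $\gamma\to0$ by (A3)(a) and (A4)(a). The weights (3) of Step 2 therefore satisfy

$$\|\tau_T\|=O(\lambda),\qquad 1/\tau(j)=O(\gamma/\lambda)\quad\text{for }j\in A^*. \tag{9}$$

Inserting the first of these bounds in (8) proves the theorem. ∎

**Proof of Theorem 2.** By Remark 1 and $\kappa\ge1$, it suffices to treat the condition $\sqrt\kappa\,\varepsilon\to0$. This condition implies (A3)(a), so Theorem 1 applies. Thus $\hat\beta_n(j)\ne0$ eventually for every $j\in T$.

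For $j\in A^*$, use (8), (9), (A4)(b) and $\mu\ge m$ to get

$$\frac{|g(j)|}{\tau(j)}=O\Big(\frac{\gamma\sqrt\Lambda}{\lambda}\Big(\sqrt\ell+\frac\lambda{\sqrt m}\Big)\Big)=O\Big(\sqrt\kappa\,\gamma\Big(1+\frac{\sqrt{m\ell}}\lambda\Big)\Big)=O(\sqrt\kappa\,\varepsilon)\to0 .$$

By (6), $\hat\beta_n(j)=0$ eventually. ∎

*Remark 2:* The large weights, those on $A^*$, do not occur on the right of (8). A wrongly selected coordinate would put one of them on the left. This is why one inequality can replace both the auxiliary error analysis in [1, Lemmas 3 and 6, (47)–(55)] and the five-term block comparison in [1, (18)–(31)]. The proof also permits $\lambda_{1n}^{(1)}=\lambda_{2n}=0$, which is the estimator of [4].

*Remark 3:* The weaker condition admits more collinearity. Suppose that $\Lambda\log\Lambda=o(m^2)$, and choose $\lambda_{1n}^{(1)}=\lambda_{1n}^{(2)}=\sqrt{m\ell}$ and $\|Q\|\le\sqrt{m\ell}$. Then (A4)(a) and (b) hold and $\sqrt\kappa\,\varepsilon\le6\sqrt{\Lambda\ell}/m\to0$, so Theorem 2 applies. When $\Lambda$ has order $n$ and $m$ has order $n^\alpha$, this covers $\alpha>1/2$, whereas (A3)(b) requires $\alpha>2/3$.

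### B. Asymptotic normality

Once the support is known, asymptotic normality follows by the usual route, as in [1, Theorem 3] and [12]. We give the argument to show that the weaker condition suffices. Let $\Phi=G_{TT}$ and $q=|T|\ge1$.

**Theorem 3:** Assume either set of hypotheses of Theorem 2. Suppose that $\lambda/\sqrt m\xrightarrow{P}0$, that $E[w_{k+1}^2\mid\mathcal F_k]\to\sigma^2$ a.s. for a constant $\sigma>0$, and that there are deterministic matrices $R_n\succ0$ with

$$R_n^{-1}\Phi\xrightarrow{P}I_q,\qquad\max_{k\le n}\|R_n^{-1/2}\varphi_{k,T}\|\xrightarrow{P}0.$$

Put $\Delta=(I_q+\Phi^{-1}Q_{TT})\hat\beta_{n,T}-\theta_T$. Then, for any deterministic nonzero vectors $a_n\in\mathbb R^q$,

$$\frac{a_n^\top\Delta}{\sigma\|R_n^{-1/2}a_n\|}\xrightarrow{d}N(0,1).$$

*Proof:* The matrix $B=R^{-1/2}\Phi R^{-1/2}$ is symmetric and similar to $R^{-1}\Phi$, so $B\xrightarrow{P}I_q$. By Theorem 2, the rows of (5) indexed by $T$ eventually read $\Phi\Delta=M_T-g_T$. Equivalently,

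$$R^{1/2}\Delta=B^{-1}R^{-1/2}(M_T-g_T). \tag{10}$$

By (9), $\|g_T\|=O(\lambda)$. Hence $\|R^{-1/2}g_T\|^2\le\|B\|\,g_T^\top\Phi^{-1}g_T\le\|B\|\,\|g_T\|^2/m\xrightarrow{P}0$.

Fix a unit vector $x$ and set $c_{nk}=x^\top R^{-1/2}\varphi_{k,T}$. Then $\sum_kc_{nk}^2\xrightarrow{P}1$ and $\max_k|c_{nk}|\xrightarrow{P}0$, and therefore

$$\sum_{k\le n}E[(c_{nk}w_{k+1})^2\mid\mathcal F_k]\xrightarrow{P}\sigma^2,\qquad\sum_{k\le n}E[|c_{nk}w_{k+1}|^{2+\delta}\mid\mathcal F_k]\xrightarrow{P}0.$$

By the martingale central limit theorem [13, Corollary 3.1], these two conditions imply $\sum_kc_{nk}w_{k+1}\xrightarrow{d}N(0,\sigma^2)$. Square integrability is arranged by stopping before the first sum exceeds $\sigma^2+1$.

Since $x$ is arbitrary, (10) gives $R^{1/2}\Delta\xrightarrow{d}N(0,\sigma^2I_q)$. The claim follows by passing to subsequences along which the unit vectors $R^{-1/2}a_n/\|R^{-1/2}a_n\|$ converge. ∎

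## IV. Exact Collinearity and Regularized Sparse Representatives

### A. Identification targets

In this section, (A3) and (A4) are replaced by the following condition, which combines Assumption 1 and (B1) of [1].

**(B)** Almost surely, the regressors span $\mathcal N^\perp$ for a deterministic subspace $\mathcal N$, and the nonzero eigenvalues of $G_n$ eventually lie in $[cn,Cn]$ for some $0<c<C$.

The ranges of $G_n$ are nested, so they eventually equal $\mathcal N^\perp$. Only the class $[\theta]=\theta+\mathcal N$ can be identified. For a fixed $P\succ0$, the targets defined in [1] are

$$\mathcal S_1=\operatorname*{argmin}_{\beta\in[\theta]}\|\beta\|_1,\qquad \beta^\star=\operatorname*{argmin}_{\beta\in\mathcal S_1}\beta^\top P\beta,\qquad \mathcal S_{\rm w}=\operatorname*{argmin}_{\beta\in[\theta]\cap\mathbb R^{I^\star}}\sum_{j\in I^\star}\frac{|\beta(j)|}{|\beta^\star(j)|},$$

where $I^\star$ is the support of $\beta^\star$.

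### B. Convergence of the algorithm

**Theorem 4 (Convergence under exact collinearity):** Assume (A1), (A2) and (B). Run Algorithm 1 with $\lambda_{1n}^{(1)}=\lambda_{1n}^{(2)}=n^{1/2}$ and $Q=n^{1/4}P$, and with $\gamma$ replaced by $r_n=n^{-1/8}\sqrt{\log n}$ for $n\ge2$. Then, almost surely,

$$\|\beta_n^{(0)}-\beta^\star\|=O(r_n),\qquad\operatorname{dist}(\hat\beta_n,\mathcal S_{\rm w})=O(r_n),$$

and eventually $\hat\beta_n(j)=0$ for all $j\notin I^\star$. In particular, if $\mathcal S_{\rm w}$ is a single point, then $\hat\beta_n$ converges to it.

We apply Lemma 2 at a point of $[\theta]$ selected by the penalty. As in [1], we use Hoffman's bound [14]: the distance to the solution set of a fixed, finite, consistent system of linear inequalities is at most a constant times the largest violation. The assertion $b_n\in S$ below is an instance of exact regularization of linear programs [15], [16].

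**Lemma 3:** Let $Q=n^{1/4}P$, and fix a path on which (B) and Lemma 1 hold. Let $J$ be an index set such that $\mathcal E=[\theta]\cap\mathbb R^J$ is nonempty. Let $\tau=\frac12\sqrt n\,\eta_n$, where

$$\eta_n(j)\to\eta(j)\in(0,\infty)\ \text{ for }j\in J,\qquad\eta_n(j)/\sqrt{\log n}\to\infty\ \text{ for }j\notin J.$$

Define

$$F(\beta)=\sum_{j\in J}\eta(j)|\beta(j)|,\qquad F_n(\beta)=\sum_{j\in J}\eta_n(j)|\beta(j)|+n^{-1/4}\beta^\top P\beta,$$

and let $S=\operatorname{argmin}_{\mathcal E}F$ and $b_n=\operatorname{argmin}_{\mathcal E}F_n$. Then $\|\beta^\tau-b_n\|=O(r_n)$, and eventually $b_n\in S$ and $\beta^\tau\in\mathbb R^J$.

*Proof:* The set $S$ is compact, and comparison with a fixed point of $\mathcal E$ shows that $b_n$ is bounded. Let $s_n$ be the point of $S$ nearest to $b_n$. Since $F$ is a maximum of finitely many linear functions, Hoffman's bound gives a constant $c_0>0$ with

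$$c_0\|b_n-s_n\|\le F(b_n)-F(s_n)\le(F-F_n)(b_n)-(F-F_n)(s_n)\le o(1)\|b_n-s_n\|.$$

The second step uses $F_n(b_n)\le F_n(s_n)$. The third holds because the Lipschitz constant of $F-F_n$ on any bounded set tends to zero. Thus $b_n=s_n\in S$ eventually.

The optimality of $b_n$ for $\frac12\sqrt nF_n$ on $\mathcal E$ provides $v'\in D(b_n)\cap\mathbb R^J$ with

$$Qb_n+v'\in(\mathcal N\cap\mathbb R^J)^\perp=\mathcal N^\perp+\mathbb R^{J^c}.$$

This vector is $O(\sqrt n)$. A fixed linear splitting of the sum of subspaces writes it as $u-v''$, with $u\in\mathcal N^\perp$ and $v''\in\mathbb R^{J^c}$ both $O(\sqrt n)$. Put $v=v'+v''$, so that $Qb_n+v=u$. Outside $J$ we have $b_n(j)=0$ and $\tau(j)/\sqrt n\to\infty$. Hence $v\in D(b_n)$ eventually.

Eventually $H\succeq I_p+G$, so Lemma 1 gives $\|M\|_{H^{-1}}^2=O(\log n)$. Since $u$ lies in the range of $G$, (B) gives

$$\|u\|_{H^{-1}}^2=\max_x(2u^\top x-x^\top Hx)\le\max_x(2u^\top x-x^\top Gx)\le\frac{\|u\|^2}{cn}=O(1).$$

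The right side of (7), with $b=b_n$, is therefore $O(\log n)$. From $H\succeq n^{1/4}P$ we get $\|\beta^\tau-b_n\|=O(r_n)$. From $\|H\|=O(n)$ and $\|v\|=O(\sqrt n)$ we get $\|g\|=O(\sqrt{n\log n})$. This is $o(\tau(j))$ for $j\notin J$, so (6) gives $\beta^\tau\in\mathbb R^J$ eventually. ∎

**Proof of Theorem 4.** For Step 1, apply Lemma 3 with $J=\{1,\dots,p\}$ and $\eta_n(j)=1$. Here $S=\mathcal S_1$, and on this set $F_n$ equals a constant plus $n^{-1/4}\beta^\top P\beta$. Hence $b_n=\beta^\star$ eventually, which proves the first bound.

For Step 2, take $J=I^\star$ and $\eta_n(j)=1/(|\beta_n^{(0)}(j)|+r_n)$. By the first bound, $\eta_n(j)\to1/|\beta^\star(j)|$ on $J$, and $1/\eta_n(j)=O(r_n)=o(1/\sqrt{\log n})$ outside $J$. Lemma 3 applies with $S=\mathcal S_{\rm w}$ and gives the remaining assertions. ∎

## V. Conclusion

Parameter convergence and finite-step set convergence for the estimator of [1] come from the two terms on the left of (7). The first term bounds the error, and the second keeps the inactive subgradients below their thresholds. The argument needs only the square root of the condition number, and a change of reference point extends it to exact collinearity. Whether the condition $\sqrt\kappa\,\varepsilon\to0$ can be weakened for this estimator is not settled here.

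## Appendix

The argument below is that of Lai and Wei [12]. It uses Chow's convergence theorem [13, Theorem 2.17]: if $X_k$ is $\mathcal F_{k+1}$-measurable, $E[X_k\mid\mathcal F_k]=0$ and $1<r\le2$, then $\sum_kX_k$ converges a.s. on the event $\sum_kE[|X_k|^r\mid\mathcal F_k]<\infty$. By stopping, only the conditional moments need to be finite.

Suppose in addition that $E[|X_k|^r\mid\mathcal F_k]\le Kc_k$, where $c_k\ge0$ is $\mathcal F_k$-measurable and $K<\infty$ a.s. Then

$$\sum_{k\le n}X_k=O(1)+o\Big(\sum_{k\le n}c_k\Big)\quad\text{a.s.} \tag{11}$$

To see this, let $C_k=1+\sum_{i\le k}c_i$. Where $C_k$ is bounded, Chow's theorem applies directly. Elsewhere, apply it to $X_k/C_k$, using $\sum_kc_kC_k^{-r}\le\int_1^\infty t^{-r}dt<\infty$, and then use Kronecker's lemma.

**Proof of Lemma 1.** Set $V_k=I_p+G_k$ and $Z_k=M_k^\top V_k^{-1}M_k$, with $G_0=0$ and $M_0=0$. The quantities

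$$x_k=V_k^{-1}M_{k-1},\qquad e_k=\varphi_k^\top x_k,\qquad h_k=\varphi_k^\top V_k^{-1}\varphi_k$$

are $\mathcal F_k$-measurable. Expanding $Z_k$ and completing a square in $Z_{k-1}$ give

$$Z_k=x_k^\top M_{k-1}+2e_kw_{k+1}+h_kw_{k+1}^2,$$

$$Z_{k-1}\ge2x_k^\top M_{k-1}-x_k^\top V_{k-1}x_k=x_k^\top M_{k-1}+e_k^2.$$

Subtracting and summing, we obtain

$$Z_n+\sum_{k\le n}e_k^2\le2\sum_{k\le n}e_kw_{k+1}+\sum_{k\le n}h_kw_{k+1}^2. \tag{12}$$

Since $1-h_k=\det V_{k-1}/\det V_k$, we have $0\le h_k<1$ and

$$\sum_{k\le n}h_k\le\log\det V_n\le p\log(1+\Lambda).$$

By (11) with $r=2$ and $c_k=e_k^2$, the first sum on the right of (12) is $O(1)+o(\sum_{k\le n}e_k^2)$, and its $o$-term is absorbed on the left. For the second sum, apply (11) with

$$X_k=h_k\big(w_{k+1}^2-E[w_{k+1}^2\mid\mathcal F_k]\big),\qquad r=\min\{2,1+\delta/2\},\qquad c_k=h_k.$$

The conditional variances are bounded by (A1), so that sum is $O(1+\sum_{k\le n}h_k)$. Hence $Z_n=O(\log(2+\Lambda))$ a.s. ∎
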